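# An Error Floor for the Higher-Order Infinitesimal Jackknife and All Its Resummations

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross validation (CV) requires a model to be re-fit under new data weights. The higher-order infinitesimal jackknife (HOIJ) replaces each refit with a Taylor polynomial in the weights. Even a divergent Taylor series can often be resummed, so we ask whether the terms of the HOIJ contain enough information to recover the refit by any method. We show that in high dimensions they do not. We consider ridge-penalized logistic regression with Gaussian covariates, dimension proportional to the sample size, and weights such as those of $K$-fold CV. There is a positive constant, independent of $k$, such that every function of the first $k$ terms misses the refit by at least that constant, with probability tending to one. This holds for every positive penalty and every positive ratio of dimension to sample size. It remains true if we also supply exact refits in which the held-out fold has been down-weighted but not removed. The reason is that the limiting solution path is infinitely differentiable but not quasi-analytic. We find its exact Gevrey exponent, and show that the limiting error of the $k$-th order HOIJ itself is $(k!)^{1/2+o(1)}$.

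## 1 Introduction

Much of the cost of assessing a fitted model lies in fitting it again with part of the data removed. Giordano, Jordan and Broderick (2019) proposed to avoid this cost by differentiating the fit with respect to the data weights. Their HOIJ computes derivatives of any order from one factorized Hessian. When the dimension is fixed and the sample is large, each new order improves the rate of convergence.

In harder problems the Taylor series may diverge. Divergence alone is a weak objection, because it concerns only one way of combining the derivatives. One could use Padé approximants, change variables, or learn the coefficients from the data. For a strongly convex analytic objective there is good reason to expect some such method to work: the fit is an analytic function of the weights, so its derivatives at the original weights determine every refit.

We show that this expectation fails in the high-dimensional limit. For logistic regression and $K$-fold CV, a part of the refit of non-vanishing length is orthogonal to the first $k$ derivatives, however large the fixed order $k$ may be. No function of the derivatives can predict that part (Theorem 2). The refit is not hard to compute: under a strong penalty, $k$ gradient evaluations with the same factorized Hessian reach it to an error exponentially small in $k$. The limitation belongs to the derivatives.

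Our main tool is a lower bound for every linear extrapolation rule (Theorem 1). It says that extrapolating the solution path is at least as hard as extrapolating a wave of any frequency $\omega$ and amplitude $\exp(-|\omega|^a)$, for any $a>2/3$. The exponent $2/3$ is sharp. Since it is less than one, such waves can be superposed into bump functions, which cannot be extrapolated.

## 2 Setup and notation

We observe $N$ covariate vectors in $\mathbb R^D$ with labels $y_n\in\{-1,1\}$. Let $x_n$ be the $n$-th covariate vector multiplied by $-y_n$, and let $X$ have rows $x_n^T$. Write $\ell(z)=\log(1+e^z)$ and $\psi=\ell'$. For weights $w\in[0,\infty)^N$ and a penalty $\lambda>0$, the estimator $\hat\theta(w)$ is the unique solution of

$$G(\theta,w):=\lambda\theta+\frac1N\sum_{n=1}^N w_n\psi(x_n^T\theta)x_n=0 .$$

We join the all-ones weights to $w$ by the line $w_n(t)=1+t(w_n-1)$, and put $\theta(t):=\hat\theta(w(t))$. Let $H(t)$ be the Hessian $\partial_\theta G(\theta(t),w(t))$. The HOIJ and its error are

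$$\hat\theta^{\rm IJ}_k(w):=\sum_{j=0}^k\frac{\theta^{(j)}(0)}{j!},\qquad \varepsilon^{\rm IJ}_k(w):=\|\hat\theta^{\rm IJ}_k(w)-\hat\theta(w)\| .$$

The next definition describes the error of any linear extrapolation method.

**Definition 1.** A *rule* is a functional $\mu(f)=\sum_i\mu_if^{(k_i)}(t_i)$ with finitely many terms, real coefficients $\mu_i$, orders $k_i\ge0$ and points $t_i\in[0,1]$. For $a>0$, define

$$\hat\mu(\omega):=\mu(t\mapsto e^{\mathrm i\omega t}),\qquad \|\mu\|_a:=\sup_{\omega\in\mathbb R}|\hat\mu(\omega)|\,e^{-|\omega|^a}<\infty .$$

By Fourier inversion, every smooth compactly supported $g$ satisfies

$$|\mu(g)|\le\|\mu\|_a\,[g]_a,\qquad [g]_a:=\frac1{2\pi}\int|\hat g(\xi)|\,e^{|\xi|^a}d\xi. \tag{1}$$

We split off the first coordinate by writing $x_n=(S_n,\tilde x_n)$ and $\theta=(\theta_1,\tilde\theta)$. Unmarked norms are Euclidean or Hilbert norms, and inner products are extended bilinearly to complex vectors. The standard normal density is $\varphi$, and $h_m$ are its orthonormal Hermite polynomials. Positive constants $c,C$ may change from line to line. They may depend on the model and on fixed exponents, but never on $N$ or on the rule.

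## 3 Computing the limiting path

The inner products between the vectors $\tilde\theta(t)$ have deterministic limits. In this section we construct a curve in a Hilbert space with those inner products. We anticipate the assumptions of Section 4.1, under which $D/N\to\gamma$ and the weights have a limiting distribution.

Let $S$ have the law of $S_n$, let $W$ have the limiting law of the weights, and let $Z$ be standard normal, all independent. Put $W_t=1+t(W-1)$. For $\kappa\ge0$, let $r(z,\kappa)$ be the unique solution of $r=\kappa\psi(z-r)$. Write

$$r_t:=r(\alpha_tS+\sigma_tZ,\ \kappa_tW_t),$$

and let $r_t'\in[0,1)$ be the derivative in the first argument. The numbers $\alpha_t,\sigma_t,\kappa_t$ solve the usual equations of high-dimensional M-estimation:

$$\mathbb E r_t^2=\gamma\sigma_t^2,\qquad \mathbb E r_t'=\gamma-\lambda\kappa_t,\qquad \mathbb E[Sr_t]=-\lambda\kappa_t\alpha_t. \tag{2}$$

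Define the normalized Hermite coefficients

$$c_m(t):=\frac{\mathbb E[r_th_m(Z)\mid S,W]}{\sqrt\gamma\,\sigma_t}\in\mathcal L:=L^2(S,W).$$

Parseval's identity and (2) give

$$\sum_m\|c_m(t)\|^2=1,\qquad \sum_m m\|c_m(t)\|^2=\frac{\mathbb E(r_t')^2}{\gamma}\le\bar m<1, \tag{3}$$

for a constant $\bar m$, because $\mathbb E(r_t')^2\le\gamma-\lambda\kappa_t$. Thus the numbers $\|c_m(t)\|^2$ form the offspring distribution of a subcritical branching process.

For a finite rooted ordered tree $T$, let $m_1,\dots,m_{|T|}$ be the numbers of children of its vertices. Define

$$u(t):=\bigoplus_T c_{m_1}(t)\otimes\cdots\otimes c_{m_{|T|}}(t)\ \in\ \bigoplus_T\mathcal L^{\otimes|T|},\qquad \Gamma(t):=\sigma_tu(t).$$

The squared norm of the summand indexed by $T$ is the probability that the branching process produces $T$. Hence $\|u(t)\|=1$. Splitting each tree at its root gives

$$\langle u(s),u(t)\rangle=\sum_m\langle c_m(s),c_m(t)\rangle\,\langle u(s),u(t)\rangle^m. \tag{4}$$

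The curve $\Gamma$ will be the limit of $\tilde\theta$.

Equation (4) suggests how rough $\Gamma$ is. Because $\psi$ has complex poles, the terms of degree $m$ have amplitude about $e^{-C\sqrt m}$. A polynomial of degree $m$ in a unit vector can oscillate at frequency $\omega$ with relative amplitude about $e^{-C\omega^2/m}$. The best choice is $m\approx\omega^{4/3}$, which gives amplitude $e^{-C\omega^{2/3}}$. We now turn this heuristic into a proof.

## 4 Assumptions and Formal Results

### 4.1 Assumptions

The following assumptions hold throughout Section 4 and the appendices.

**Assumption 1.** The observations are independent, with $\mathcal N(0,I_D)$ covariates. The labels follow a logistic model with parameter $(\beta,0,\dots,0)$. The numbers $\beta>0$ and $\lambda>0$ are fixed, and $D/N\to\gamma\in(0,\infty)$.

By rotation invariance, the direction of the true parameter is no restriction. The variable $S$ has density $2\varphi(s)\psi(-\beta s)$, so $\mathbb ES<0$. The vector $\tilde x_n$ is standard normal and independent of $(S_n,y_n)$.

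**Assumption 2.** The weights are independent of the data and take values in a fixed finite subset of $[0,\infty)$. Their empirical distribution converges almost surely to the law of a non-constant random variable $W$.

For $K$-fold CV, $W=0$ with probability $1/K$, and $W=1$ otherwise. We condition on the weights in all proofs.

**Lemma 1.** *(Proof in Appendix B.) For $t\in[0,1]$, equations (2) have a unique solution with $\sigma_t,\kappa_t>0$, and it has $\alpha_t>0$. The functions $\alpha_t,\sigma_t,\kappa_t$ and $c_m(t)$ extend holomorphically to a common complex neighborhood $U$ of $[0,1]$, on which $\|c_m(t)\|\le C^{m+1}$.*

Put $J_i=[-i\delta,1+i\delta]$ for $i=1,2,3$. Let $w^*$ be the largest value of $W$, and put $w^*_t=1+t(w^*-1)$. We take $\delta$ so small that $J_3\subset U$, that (3) holds on $J_3$, and that $\alpha_t,\sigma_t,\kappa_t,w_t^*$ are positive there.

**Lemma 2.** *(Proof in Appendix B.) The curve $\Gamma$ is infinitely differentiable on $[0,1]$. For all rules $\mu$ and $\nu$, in probability,*

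$$\langle\mu(\tilde\theta),\nu(\tilde\theta)\rangle\to\langle\mu(\Gamma),\nu(\Gamma)\rangle,\qquad \mu(\theta_1)\to\mu(\alpha).$$

### 4.2 Bounding the error from below

Define

$$\rho_t(x):=\mathbb E\big[r(\alpha_tS+\sigma_tx,\kappa_tw_t^*)\ \big|\ |S|\le1\big],\qquad b_m(t):=\mathbb E[\rho_t(Z)h_m(Z)].$$

Up to a fixed positive factor, $b_m(t)$ is the inner product of $\sigma_tc_m(t)$ with the indicator of $\{|S|\le1,\ W=w^*\}$. So, for a rule that involves no derivatives, (4) gives

$$\|\mu(\Gamma)\|^2=\sum_m\|\mu(\sigma c_m\otimes u^{\otimes m})\|^2\ge c\sum_m\|\mu(b_mu^{\otimes m})\|^2 .$$

For such a rule and any finitely many complex tensors $F_m$, it follows that

$$f(t)=\sum_mb_m(t)\langle F_m,u(t)^{\otimes m}\rangle\quad\Longrightarrow\quad|\mu(f)|\le C\,\|\mu(\Gamma)\|\sum_m\|F_m\|. \tag{5}$$

We will approximate waves by functions of this form. There are two obstacles. The curve $u$ is infinite-dimensional, and the coefficients $b_m(t)$ may vanish. The next two lemmas deal with these in turn.

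**Lemma 3.** *(Proof in Appendix B.) For every large integer $L$ there are orthonormal vectors $e_1,\dots,e_d$, with $d\le CL$, whose coordinates $v_i(t)=\langle e_i,u(t)\rangle$ have the following properties.*

1. *The vector $v(t)$ extends holomorphically to $U$, with $\|v(t)\|\le e^{CL}$.*
2. *For every $p$, the function $q=\sum_iv_i^2$ satisfies $|q(t)-1|\le C_pL^{-p}$ at all complex $t$ within distance $1/L$ of $J_2$.*
3. *The functions $v_1,v_2$ do not depend on $L$. On $J_3$ we have $v_1>0$ and $(v_2/v_1)'\ne0$.*

**Lemma 4.** *(Proof in Appendix B.) Every $t_0\in J_3$ is the center of a complex disc $U_0$ with the following property. For every large $M$ there are numbers $B_m$, with $|B_m|\le e^{C\sqrt M}$, such that*

$$\Big|\sum_{M\le m\le CM}B_mb_m(t)\Big|\ge c\qquad\text{for all }t\in U_0 .$$

Lemma 4 is where the poles of $\psi$ enter. For a quadratic loss, $b_m$ would vanish for $m\ge2$.

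Now fix $a\in(2/3,3/4)$, and choose $\epsilon>0$ so small that

$$\tfrac23+6\epsilon<a,\qquad(\tfrac43+\epsilon)a<1-\epsilon. \tag{6}$$

A *cutoff* is a compactly supported smooth function whose derivatives of order $j$ are bounded by $C^{j+1}j^{j/(1-\epsilon)}$. Cutoffs and partitions of unity made of cutoffs exist, and these derivative bounds are preserved by analytic substitutions (Hörmander, 1990, Sections 1.4 and 8.4).

**Lemma 5.** *For every large $\Omega$ and every real $\omega$ with $|\omega|\le\Omega$, there is a function $f$ of the form in (5), holomorphic on $U$, such that*

$$\sum_m\|F_m\|\le e^{\Omega^a},\qquad\sup_{J_1}|f(t)-e^{\mathrm i\omega t}|\le e^{-\Omega},\qquad\sup_U|f|\le e^{C\Omega^{4/3+\epsilon}} .$$

*Proof.* Set

$$L=\lceil\Omega^\epsilon\rceil,\qquad M=\lceil\Omega^{4/3}\rceil,\qquad n=\lfloor\Omega^{1+3\epsilon}\rfloor ,$$

and take $v$ and $q$ from Lemma 3. Consider the open cone of points $x\in\mathbb R^2$ with $x_1>0$ and $x_2/x_1\in(v_2/v_1)(\operatorname{int}J_2)$. On this cone, $\Theta(x):=(v_2/v_1)^{-1}(x_2/x_1)$ is analytic.

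Cover $J_2$ by finitely many discs $U_j$ from Lemma 4, and let $\Delta_j=\sum_mB_{jm}b_m$ be the corresponding sums. Choose cutoffs $\chi_j$, supported in the cone, such that $\Theta(\operatorname{supp}\chi_j)\subset U_j$ and $\sum_j\chi_j=1$ near the curve $(v_1,v_2)(J_1)$. The discs and the cutoffs do not depend on $\Omega$.

For $M\le m\le CM$, put

$$E_{jm}(t):=e^{\mathrm i\omega t}\,\Delta_j(t)^{-1}\,q(t)^{-m/2}.$$

Apply Lemma 3 with $p>2/\epsilon$, so that $m|q-1|\to0$. Then $E_{jm}$ is holomorphic within distance $c/L$ of $\Theta(\operatorname{supp}\chi_j)$. It is bounded there by $Ce^{\Omega}$, and by $C$ at real points.

Expand $\chi_j\cdot(E_{jm}\circ\Theta)$ in Chebyshev polynomials on $[-1,1]^2$. By Lemma 8, applied after substituting $x_i=\cos\vartheta_i$, the coefficient with index $l\in\mathbb N^2$ is at most $C\exp(\Omega-c(|l|/L)^{1-\epsilon})$. Since $(1+2\epsilon)(1-\epsilon)>1$, truncation at total degree $n$ gives a polynomial $Q^0_{jm}$ with uniform error at most $e^{-2\Omega}$. Put

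$$Q_{jm}(x):=Q^0_{jm}(x)+(-1)^mQ^0_{jm}(-x).$$

This polynomial is bounded by $C$ on $[-1,1]^2$. Its error is at most $2e^{-2\Omega}$ where $x_1>0$, because $\chi_j(-x)=0$ there. It has the parity of $m$ and degree at most $n\le m$. Therefore

$$P_{jm}(z):=\|z\|^m\,Q_{jm}(z_1/\|z\|,\,z_2/\|z\|)$$

is a homogeneous polynomial of degree $m$ on $\mathbb R^d$. Define

$$f(t):=\sum_{j,m}B_{jm}\,b_m(t)\,P_{jm}(v(t)).$$

For $t\in J_1$, the point $\bar v=(v_1,v_2)/\sqrt q$ has $\Theta(\bar v)=t$ and $\sum_j\chi_j(\bar v)=1$. Also

$$P_{jm}(v(t))=\chi_j(\bar v)\,e^{\mathrm i\omega t}/\Delta_j(t)+O(e^{-2\Omega}).$$

Summing gives $f(t)=e^{\mathrm i\omega t}+O(Me^{C\sqrt M-2\Omega})$, which proves the second bound. By Lemma 9, $f$ has the form in (5), with

$$\log\sum_m\|F_m\|\le C\big(\sqrt M+d\log M+n^2/M\big)\le C\Omega^{2/3+6\epsilon}.$$

By (6), this proves the first bound. The third follows from $\|v\|^m\le e^{CLM}$ and $|b_m|\le C^{m+1}$ on $U$. ∎

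**Theorem 1.** *For every $a>2/3$ there is a constant $c_a>0$ such that every rule $\mu$ satisfies*

$$\operatorname*{plim}_{N\to\infty}\|\mu(\tilde\theta)\|=\|\mu(\Gamma)\|\ \ge\ c_a\|\mu\|_a .$$

*Proof.* The limit is given by Lemma 2. It suffices to treat $a<3/4$. Suppose first that $\mu$ involves no derivatives.

Take $f$ from Lemma 5. Let $\chi$ be a cutoff supported in $J_1$ and equal to one on $[0,1]$, and put $g(t)=\chi(t)(f(t)-e^{\mathrm i\omega t})$. Lemmas 5 and 8 give

$$|\hat g(\xi)|\le C\min\big\{e^{-\Omega},\ \exp(C\Omega^{4/3+\epsilon}-c|\xi|^{1-\epsilon})\big\}.$$

Split the integral in (1) at $\Xi=(C'\Omega^{4/3+\epsilon})^{1/(1-\epsilon)}$, with $C'$ large. Then

$$[g]_a\le C\,\Xi\,e^{-\Omega+\Xi^a}+C\int_\Xi^\infty e^{\xi^a-c\xi^{1-\epsilon}/2}\,d\xi .$$

By (6), $\Xi^a=o(\Omega)$ and $a<1-\epsilon$. So $[g]_a\le1/2$ for all $\Omega\ge\Omega_0$, where $\Omega_0$ does not depend on $\mu$. Since $\hat\mu(\omega)=\mu(f)-\mu(g)$, inequalities (1) and (5) give

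$$|\hat\mu(\omega)|\le Ce^{\Omega^a}\|\mu(\Gamma)\|+\tfrac12\|\mu\|_a .$$

Take $\Omega=\max(|\omega|,\Omega_0)$, multiply by $e^{-|\omega|^a}$, and take the supremum over $\omega$. Because $\|\mu\|_a$ is finite, we obtain $\|\mu\|_a\le2Ce^{\Omega_0^a}\|\mu(\Gamma)\|$.

For a general rule, replace derivatives by difference quotients. Both $\mu(\Gamma)$ and each value $\hat\mu(\omega)$ are recovered in the limit, so the inequality persists. ∎

We can now state the main result.

**Theorem 2.** *For every $t_*\in[0,1)$ there is a constant $c_*>0$, depending only on $t_*,\beta,\gamma,\lambda$ and the law of $W$, with the following property. Take any finite list of orders $k_i\ge0$ and points $t_i\in[0,t_*]$. Let $T_N$ be any measurable function of the vectors $\theta^{(k_i)}(t_i)$, the weights, the labels and the Gram matrix $XX^T$. Then*

$$\mathbb P\big(\|T_N-\hat\theta(w)\|\ge c_*\big)\to1 .$$

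*Proof.* We may assume that the pairs $(k_i,t_i)$ are distinct. Take $a=0.7$ and a cutoff $\chi$ that vanishes near $[0,t_*]$ and has $\chi(1)=1$. By Lemma 8, $[\chi]_a<\infty$. Every rule of the form $\mu(f)=f(1)-\sum_i\mu_if^{(k_i)}(t_i)$ has $\mu(\chi)=1$. So (1) and Theorem 1 give

$$\|\mu(\Gamma)\|\ge c_a/[\chi]_a=:2c_* .$$

Theorem 1 also shows that $\Gamma(1)$ and the vectors $\Gamma^{(k_i)}(t_i)$ are linearly independent. The distance from one vector to the span of the others is a continuous function of a nonsingular Gram matrix. Let $V$ be the span of the vectors $\tilde\theta^{(k_i)}(t_i)$, and let $\Pi$ be the projection onto $V^\perp\subset\mathbb R^{D-1}$. By Lemma 2, $\|\Pi\tilde\theta(1)\|$ converges in probability to a limit of at least $2c_*$.

Now apply one independent uniform orthogonal matrix to all the $\tilde x_n$. This preserves the law of the data and rotates the whole path $\tilde\theta$. The inputs of $T_N$ depend on the rotation only through its restriction to $V$. Consequently, given those inputs, the direction of $\Pi\tilde\theta(1)$ is uniform in $V^\perp$, whose dimension tends to infinity. The component of $\Pi\tilde\theta(1)$ along $\Pi\tilde T_N$ therefore tends to zero in probability. Hence $\|T_N-\theta(1)\|\ge\|\Pi\tilde\theta(1)\|-o_P(1)$. ∎

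With $t_*=0$, the theorem covers every resummation of the HOIJ. This includes coordinatewise Padé approximants and linear combinations whose coefficients are chosen by an oracle. With $t_*=0.99$ and CV weights, it covers extrapolation from any fixed number of exact refits in which the fold keeps at least one percent of its weight.

For a new Gaussian covariate vector, the mean squared error of the predicted logit is $\|T_N-\hat\theta(w)\|^2$, so predictions have the same floor. If $\mathbb P(W=0)>\gamma$, the held-out rows of $X$ have smallest singular value of order $\sqrt N$. In that case the held-out logits $x_n^TT_N$ are also inconsistent in mean square.

### 4.3 The size of the Taylor terms

The next bound complements Theorem 1.

**Lemma 6.** *(Proof in Appendix B.) For all $k\ge1$, $\ \|\Gamma^{(k)}(0)\|\le C^k(k!)^{3/2}$.*

**Corollary 1.** *Theorem 1 fails for every $a<2/3$. Moreover, $\varepsilon_k^{\rm IJ}(w)$ converges in probability to a constant $\varepsilon_k$, and*

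$$\varepsilon_k=(k!)^{1/2+o(1)}\qquad\text{as }k\to\infty .$$

*Proof.* Taking $\omega=k^{1/a}$ shows that the rule $f^{(k)}(0)$ has norm at least $k^{k/a}e^{-k}$. For $a<2/3$ this grows faster than the bound in Lemma 6.

Next let $\mu(f)=f(1)-\sum_{j\le k}f^{(j)}(0)/j!$. By Lemma 2, $\varepsilon_k^2=\mu(\alpha)^2+\|\mu(\Gamma)\|^2$. Lemmas 1 and 6 give $\varepsilon_k\le C^k\sqrt{k!}$. For $a\in(2/3,1)$ and $\omega=k^{1/a}$, the last term dominates $\hat\mu(\omega)$, so $|\hat\mu(\omega)|\ge\omega^k/(2\,k!)$ for large $k$. Theorem 1 gives $\varepsilon_k\ge c_ak^{k/a}e^{-k}/(2\,k!)$. Now let $a$ decrease to $2/3$. ∎

### 4.4 A note on the bootstrap

Assumption 2 includes half-sampling, the double-or-nothing bootstrap, and Poisson weights capped at any fixed positive level. It excludes the multinomial bootstrap. There $W$ is unbounded, so $W_t$ takes arbitrarily large negative values for every $t<0$, and our proof of analyticity at $t=0$ in Lemma 1 does not apply.

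## 5 Computation

It is useful to compare the HOIJ with the classical frozen-Hessian iteration

$$\vartheta_0=\theta(0),\qquad\vartheta_{k+1}=\vartheta_k-H(0)^{-1}G(\vartheta_k,w(t)).$$

Like the $k$-th order HOIJ, $\vartheta_k$ needs one factorization and $k$ linear solves. We record two standard properties.

**Proposition 1.** *Let $\Lambda=\max(1,\max_nw_n)\|X\|_{op}^2/(4N\lambda)$. At $t=1$,*

$$\|\vartheta_k-\hat\theta(w)\|\le\Lambda^k\|\theta(0)-\hat\theta(w)\|.$$

*As functions of $t$, $\vartheta_k$ and $\theta(t)$ have the same Taylor polynomial of degree $k$ at zero.*

*Proof.* Let $\bar H$ be the average Hessian on the segment from $\theta(t)$ to $\vartheta_k$. Then

$$\vartheta_{k+1}-\theta(t)=H(0)^{-1}(H(0)-\bar H)(\vartheta_k-\theta(t)).$$

Both Hessians lie between $\lambda I$ and $\lambda(1+\Lambda)I$, which gives the bound. For a fixed dataset, $H(0)-\bar H=O(t)$. Induction gives $\vartheta_k-\theta(t)=O(t^{k+1})$. ∎

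For CV weights, $\Lambda\to(1+\sqrt\gamma)^2/(4\lambda)$. Under a large penalty, the iterates therefore converge geometrically, at a rate independent of the dimension. Their Taylor polynomials are the HOIJ approximations, to which Theorem 2 still applies.

For ridge regression, $\vartheta_k$ is itself a polynomial of degree $k$ in $t$, so the two methods coincide. For logistic regression, they differ because $\vartheta_k$ evaluates $\psi$ at the displaced logits, whereas the HOIJ expands it around the original ones.

## 6 Related work

The infinitesimal jackknife is due to Jaeckel (1972), and finite-sample bounds for it were given by Giordano, Stephenson, Liu, Jordan and Broderick (2019). Higher-order expansions appear in Debruyne et al. (2008), Liu et al. (2014), Giordano, Jordan and Broderick (2019), and Basu et al. (2020). Gunn (2026) uses them to predict data deletion under an assumption that the Taylor terms decay. In high dimensions, Rad and Maleki (2020) prove consistency of a Newton step for leave-one-out CV. Rubinstein and Hopkins (2026) obtain nearly matching bounds for the first-order method and the Newton step in Gaussian logistic regression. Their result takes the dimension and the number of deleted points well below $\sqrt N$. These works analyze particular approximations. We know of no earlier error floor that holds for all orders and all resummations.

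Sao (2026) shows that complex singularities of the logistic loss limit the radius of its Taylor series along an optimization step. A finite radius does not preclude resummation. Jenkinson Alvarez (2026) shows that finitely many derivatives of a scalar logistic objective do not determine later fits exactly, and notes that this gives no error floor independent of the sample size.

The limiting equations are not new. Equations of the form (2) appear in Donoho and Montanari (2016), Thrampoulidis et al. (2018), and Sur and Candès (2019). We use the message passing argument of the first and the saddle function of the second. The equation for two reweighted fits is due to Clarté et al. (2024) and Bellec and Koriyama (2024), and the latter also use its contraction property. Liang and Tran-Bach (2022) interpret squared Hermite coefficients as an offspring distribution. Pintelas (2026) finds a related branching mechanism in the variance of CV.

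The link between complex singularities and Hermite coefficients of size $e^{-C\sqrt m}$ goes back to Hille (1940). For stationary kernels of Gevrey type, it is known that the associated Hilbert space contains bump functions and that extrapolation fails (Karvonen, 2021; Karvonen and Oates, 2026). Those arguments start from a spectral density. The kernel (4) is non-stationary and only implicitly defined, and Lemmas 3–5 take the place of a spectral calculation.

## 7 Conclusion

We have shown that, in proportional logistic regression, the derivatives computed by the HOIJ leave part of a $K$-fold refit undetermined, and that this part does not shrink to zero as the order increases. Our constant $c_*$ is not explicit, and it may be very small when the refit barely moves the logits. The result concerns the refit and its individual predictions. It does not rule out consistent estimation of a scalar summary such as the CV risk. The size of the floor, the rate at which $k$ must grow with $N$ to escape it, and the multinomial bootstrap remain open.

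## Appendix A: Supporting lemmas

**Lemma 7.** *For each $\bar\kappa$, the function $r(z,\kappa)$ extends to a bounded holomorphic function of $\kappa$ near $[0,\bar\kappa]$ and of $z$ in a set of the form*

$$\mathcal D=\{|\operatorname{Re}z|>C\}\cup\{\operatorname{dist}(\operatorname{Im}z,2\pi\mathbb Z)<c\}.$$

*It has period $2\pi\mathrm i$ in $z$. It tends to $0$ as $\operatorname{Re}z\to-\infty$ and to $\kappa$ as $\operatorname{Re}z\to\infty$. For real $z$, the function $r-\kappa$ and its first partial derivatives are $O(e^{-z})$.*

*Proof.* With $p=\psi(z)$, the defining equation becomes $r=\kappa p/(p+(1-p)e^r)$. For $(p,\kappa)\in[0,1]\times[0,\bar\kappa]$, the right side is analytic and nonincreasing in $r$. By the implicit function theorem, the solution $R(p,\kappa)$ is holomorphic near this compact rectangle. Also $R(0,\kappa)=0$ and $R(1,\kappa)=\kappa$. For suitable $c$ and $C$, the map $\psi$ sends $\mathcal D$ into any prescribed neighborhood of $[0,1]$. All the claims follow from $r=R(\psi(z),\kappa)$. ∎

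We take $U$ small enough that Lemma 7 applies to every value of $\kappa_tW_t$ with $t\in U$.

**Lemma 8.** *Let $\chi$ be a cutoff on $\mathbb R$ or on the two-dimensional torus. Let $E$ be holomorphic and bounded by $B$ within distance $\tau\le1$ of its support. Then*

$$|\widehat{\chi E}(\xi)|\le CB\exp\big(-c(\tau|\xi|)^{1-\epsilon}\big).$$

*Proof.* By Cauchy's estimates and the product rule, derivatives of $\chi E$ of order $j$ are at most $CB(C/\tau)^jj^{j/(1-\epsilon)}$. Integrate by parts $j=\lfloor c(\tau|\xi|)^{1-\epsilon}\rfloor$ times, with $c$ small. ∎

**Lemma 9.** *Let $P(z)=\langle F,z^{\otimes m}\rangle$, where $F$ is a symmetric tensor over $\mathbb C^d$ and $d\ge2$. Suppose that, on the real unit sphere, $|P|\le1$ and $P$ agrees with a polynomial of degree $n\le m$. Then*

$$\|F\|\le(m+1)^{d/2}e^{n^2/(2m)}.$$

*Proof.* Up to a scalar of modulus one, almost every complex unit vector has the form

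$$z=(\cosh2y)^{-1/2}(e\cosh y+\mathrm ie'\sinh y),$$

with $e,e'$ real and orthonormal and $y\ge0$. The function $P(e\cos\vartheta+e'\sin\vartheta)$ is a trigonometric polynomial of degree at most $n$, bounded by one. By the maximum principle, it is bounded by $e^{ny}$ at $\vartheta=\mathrm iy$. Hence

$$|P(z)|\le e^{ny}(\cosh2y)^{-m/2}\le e^{n^2/(2m)}.$$

The last step uses $sx-\log\cosh x\le s^2$ for $|s|\le1$. Finally, by Schur's lemma, $\|F\|^2$ equals $\binom{m+d-1}{m}$ times the average of $|P|^2$ over the complex unit sphere. This binomial coefficient is at most $(m+1)^d$. ∎

**Lemma 10.** *For each $k$, all moments of $\|\theta^{(k)}(t)\|$ are bounded uniformly in $N$ and $t\in[0,1]$.*

*Proof.* Write $O_*(1)$ for a quantity whose moments are each bounded uniformly in $N$, $n$ and $t$. Then $\|X\|_{op}/\sqrt N=O_*(1)$. Comparing the objective with its value at zero gives $\|\theta(t)\|\le C$. Put $\eta_n=x_n^T\theta$. We prove by induction on $k\ge1$ that both $\|\theta^{(k)}\|$ and $\eta_n^{(k)}$ are $O_*(1)$.

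All derivatives of $\psi$ are bounded, so the induction hypothesis gives

$$\partial_t^k\big(w_n(t)\psi(\eta_n)\big)=w_n(t)\psi'(\eta_n)\eta_n^{(k)}+\xi_n,\qquad\xi_n=O_*(1).$$

Differentiating $G=0$ gives $H\theta^{(k)}=-X^T\xi/N$. Hence $\|\theta^{(k)}\|=O_*(1)$ and $\|\eta^{(k)}\|=\sqrt N\,O_*(1)$. It remains to bound the individual entries of $\eta^{(k)}$.

For $j\ge1$, the Schatten $p$-norm of $H^{(j)}$ is at most $\|X\|_{op}^2/N$ times the $\ell_p$-norm of the vector $\partial_t^j(w_n(t)\psi'(\eta_n))$. It is therefore $N^{1/p}O_*(1)$ for every $p$ when $j<k$, and for $p=2$ when $j=k$. Expanding the derivatives of the inverse and applying Hölder's inequality gives

$$\|\partial_t^jH^{-1}\|_F=\sqrt N\,O_*(1),\qquad0\le j\le k. \tag{7}$$

Implicit differentiation in $x_n$ gives

$$\frac{\partial\theta^{(k)}}{\partial x_n}=-\frac1N\,\partial_t^k\Big[w_n(t)\psi(\eta_n)H^{-1}+w_n(t)\psi'(\eta_n)H^{-1}x_n\theta^T\Big].$$

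Expand by the product rule. The second summand produces rank-one terms. Each contains $x_n$ and at most one other factor of size $\sqrt N$, so each has trace norm $O_*(1)$. By (7), the terms from the first summand also have trace norm $O_*(1)$, except possibly

$$-N^{-1}w_n(t)\psi'(\eta_n)\,\eta_n^{(k)}H^{-1}.$$

This last term has Frobenius norm $O_*(1)$. Consequently

$$\Big\|\frac{\partial\tilde\theta^{(k)}}{\partial\tilde x_n}\Big\|_F=O_*(1),\qquad\operatorname{div}_{\tilde x_n}\tilde\theta^{(k)}=-\pi_n\eta_n^{(k)}+O_*(1),\quad\text{with }\pi_n\ge0 .$$

Meyer's inequality (Nualart, 2006, Proposition 1.5.4) states that, for a standard Gaussian vector $g$, a smooth vector field $F$ and $p>1$,

$$\mathbb E|g^TF(g)-\operatorname{div}F(g)|^p\le C_p\,\mathbb E\big(\|F(g)\|^p+\|\nabla F(g)\|_F^p\big),$$

with $C_p$ independent of the dimension. Apply it to $g=\tilde x_n$, conditionally on everything else. Since $\tilde x_n^T\tilde\theta^{(k)}=\eta_n^{(k)}-S_n\theta_1^{(k)}$, we obtain $(1+\pi_n)\eta_n^{(k)}=O_*(1)$. This completes the induction. ∎

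## Appendix B: Omitted proofs

**Proof of Lemma 1.** For $\sigma,\tau>0$, put $\kappa=\sigma/\tau$ and

$$\Psi(\alpha,\sigma,\tau)=\mathbb E\min_\varrho\Big\{W_t\ell(\alpha S+\sigma Z-\varrho)+\frac{\tau\varrho^2}{2\sigma}\Big\}-\frac{\gamma\tau\sigma}2+\frac\lambda2(\alpha^2+\sigma^2).$$

The inner minimizer is $r=r(\alpha S+\sigma Z,\kappa W_t)$. Differentiation and Gaussian integration by parts show that (2) is equivalent to $\nabla\Psi=0$.

Since $\varrho^2/\sigma$ is jointly convex, $\Psi$ is strongly convex in $(\alpha,\sigma)$. The derivative $\partial_\tau\Psi=(\mathbb Er^2-\gamma\sigma^2)/(2\sigma)$ decreases from $+\infty$ to $-\gamma\sigma/2$, and $\partial_\tau^2\Psi<0$. So there is at most one critical point, and the Hessian is invertible there.

At the maximizing $\tau$ we have $\mathbb Er^2=\gamma\sigma^2$. Therefore

$$\max_\tau\Psi=\min\big\{\mathbb E\,W_t\ell(\alpha S+\sigma Z-\varrho):\ \mathbb E\varrho^2\le\gamma\sigma^2\big\}+\frac\lambda2(\alpha^2+\sigma^2).$$

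The right side is continuous and coercive on $\sigma\ge0$. Its minimum is not at $\sigma=0$, because the choice $\varrho=\sqrt\gamma\sigma$ lowers it to first order in $\sigma$. Hence a critical point exists.

If $\alpha_t\le0$, then $\mathbb E[r_t\mid S]$ is nonincreasing in $S$, so $\mathbb E[Sr_t]\le\mathbb ES\,\mathbb Er_t<0$. This contradicts (2). Thus $\alpha_t>0$.

For analyticity, let $F$ be $r$, $r^2$ or $\partial_zr$, and write

$$\mathbb E[F(\alpha S+\sigma Z,\kappa W_t)h_m(Z)\mid S,W]=\frac1\sigma\int_{\mathbb R}F(z,\kappa W_t)\,(h_m\varphi)\Big(\frac{z-\alpha S}\sigma\Big)\,dz .$$

The formula $h_m(x)=\mathbb E(x+\mathrm iZ)^m/\sqrt{m!}$ gives $|h_m(x)|\le C^{m+1}e^{|x|^2/4}$ for complex $x$. Suppose $(t,\alpha,\sigma,\kappa)$ is sufficiently close to a real point with $t\in[0,1]$ and $\sigma,\kappa>0$. Then, by Lemma 7, the integrand is at most

$$C^{m+1}\exp\big(-c(z-S\operatorname{Re}\alpha)^2+S^2/8\big).$$

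Since $e^{S^2/8}\in\mathcal L$, the integral is a holomorphic $\mathcal L$-valued function of norm at most $C^{m+1}$. So equations (2) are analytic. The implicit function theorem, uniqueness and compactness of $[0,1]$ finish the proof. ∎

**Proof of Lemma 2.** We use the following case of matrix-valued state evolution (Javanmard and Montanari, 2013; Gerbelot and Berthier, 2023, Theorem 1 and Section 3.3).

Let $\tilde X$ have rows $\tilde x_n^T$. For $t$ in a finite set, let $f_t$ be a bounded smooth function of a real argument and the mark $(S_n,w_n)$, with bounded derivatives, applied entrywise. Start from vectors $\phi_t^0$ that are independent of the data and have a convergent Gram matrix. With $f_t(z_t^{-1}):=0$, iterate

$$z_t^j=\tilde X\phi_t^j-f_t(z_t^{j-1}),\qquad\phi_t^{j+1}=\frac1{D-1}\Big(\tilde X^Tf_t(z_t^j)-\sum_nf_t'(z^j_{t,n})\,\phi_t^j\Big).$$

Then the inner products $\langle\phi_s^j,\phi_t^l\rangle$ converge in probability to constants $\Sigma^{jl}_{st}$. The entries of the vectors $z_t^j$ converge jointly in empirical distribution, with second moments, to centered Gaussian variables $Z_t^j$. These have covariance $\Sigma$ and are independent of $(S,W)$. Finally,

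$$\Sigma^{0,l+1}_{st}=0,\qquad\Sigma_{st}^{j+1,l+1}=\gamma^{-1}\mathbb E[f_s(Z_s^j)f_t(Z_t^l)].$$

Take $f_t(z)=-r(\alpha_tS_n+z,\kappa_tw_n(t))$, and take orthogonal starting vectors with $\|\phi_t^0\|=\sigma_t$. By (2), every $\phi_t^j$ has limiting norm $\sigma_t$. Correlations are updated by the map

$$x\mapsto\sum_m\langle c_m(s),c_m(t)\rangle x^m .$$

By (3), this is a contraction of $[-1,1]$. By (4), its fixed point is $\langle u(s),u(t)\rangle$. So, letting $N\to\infty$ and then $j\to\infty$,

$$\langle\phi_s^j,\phi_t^j\rangle\to\langle\Gamma(s),\Gamma(t)\rangle,\qquad\|\phi_t^{j+1}-\phi_t^j\|\to0,\qquad N^{-1}\|z_t^{j+1}-z_t^j\|^2\to0 .$$

Put $r^j=-f_t(z_t^j)$. At the parameter $(\alpha_t,\phi_t^j)$, the logits are $\alpha_tS_n+z^j_{t,n}-r_n^{j-1}$. By the definition of $r$,

$$\kappa_tw_n(t)\,\psi(\alpha_tS_n+z^j_{t,n}-r_n^j)=r_n^j .$$

Also $N^{-1}\|r^j-r^{j-1}\|^2\to0$. In the same double limit, therefore,

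$$G\big((\alpha_t,\phi_t^j),w(t)\big)=\Big(\lambda\alpha_t+\frac{\mathbb E[Sr_t]}{\kappa_t},\ \ \lambda\phi_t^j+\frac{\mathbb E[r_t']\phi_t^j-\gamma\phi_t^{j+1}}{\kappa_t}\Big)+o_P(1).$$

This is $o_P(1)$ by (2). Strong convexity gives $\|\theta(t)-(\alpha_t,\phi_t^j)\|\to0$, which proves the lemma for rules without derivatives.

By Lemma 10, the difference quotients of $\tilde\theta$ of each order are uniformly bounded in $L^2$. The corresponding quotients of $\Gamma$ are then bounded, so $\Gamma$ is smooth on $[0,1]$. By Lemma 10 again, a one-sided difference quotient of order $k$ and step $h$ is within $C_kh$ of $\theta^{(k)}(t)$ in $L^2$, uniformly in $N$. Letting $N\to\infty$ and then $h\to0$ proves the general case. ∎

**Proof of Lemma 3.** Let $w^\circ<w^*$ be another value of $W$, and put $w_t^\circ=1+t(w^\circ-1)$. The one-vertex tree contributes the summand $c_0(t)\in\mathcal L$ to $u(t)$. In that summand, let $e_1$ and $e_2$ be the normalized indicators of

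$$\{A\le S\le A+1,\ W=w^*\}\quad\text{and}\quad\{A\le S\le A+1,\ W=w^\circ\}.$$

Then $v_1>0$. By Lemma 7 and $\min_{J_3}\alpha_t>0$, the conditional means of $r_t$ on these events converge in $C^1(J_3)$ to $\kappa_tw_t^*$ and $\kappa_tw_t^\circ$ as $A\to\infty$. The derivative of $w_t^\circ/w_t^*$ is $(w^\circ-w^*)/(w_t^*)^2\ne0$. Fixing a large $A$ gives property 3.

Let $u_L$ be the part of $u$ indexed by trees with at most $L$ vertices. There are at most $4^L$ such trees, and each has $\sum_i(m_i+1)\le2L$. By Lemma 1, $u_L$ is holomorphic on $U$, with $\|u_L\|\le e^{CL}$.

For $t\in J_3$, let $\xi_1,\xi_2,\dots$ be independent draws from the offspring distribution. Their mean is at most $\bar m<1$. Each of their moments is bounded uniformly in $t$, since all $z$-derivatives of $r$ are bounded. Exploring the tree one vertex at a time and applying Rosenthal's inequality gives

$$\|u(t)-u_L(t)\|^2=\mathbb P(|T|>L)\le\mathbb P(\xi_1+\dots+\xi_L\ge L)\le C_pL^{-p}.$$

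The $j$-th Chebyshev coefficient of $u_L$ on $J_3$ has norm at most $e^{CL-cj}$. So, for large $C'$, the span of the first $C'L$ coefficients approximates $u_L$ to within $e^{-L}$ on $J_3$. Add $e_1,e_2$ to this span and complete them to an orthonormal basis. The resulting $v$ is a projection of $u_L$, which gives property 1. Also $|q-1|\le C_pL^{-p}$ on $J_3$, for every $p$.

Finally, let $t$ be within $1/L$ of $J_2$. Apply the two-constants theorem to $q-1$ in a half-disc of fixed radius centered at $\operatorname{Re}t$. The circular arc has harmonic measure $O(1/L)$ at $t$, and $|q-1|\le e^{CL}$ on it. For large $L$, this gives $|q(t)-1|\le C(C_pL^{-p})^{1/2}$. Since $p$ is arbitrary, property 2 follows. ∎

**Proof of Lemma 4.** Put $Y=2\pi/\sigma_{t_0}$, and consider the rectangle

$$\mathcal R=\{|\operatorname{Re}x|\le A,\ \ 1/A\le\operatorname{Im}x\le Y-1/A\}.$$

Take $A$ large and then $U_0$ small. By Lemma 7, $\rho_t(x)$ is bounded and holomorphic for $t\in U_0$ and for $x$ in the strip $0\le\operatorname{Im}x\le Y$ outside the interior of $\mathcal R$. In particular, $b_m(t)=\int\rho_th_m\varphi$ for all $t\in U_0$.

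At $t=t_0$, expand the contour $\partial\mathcal R$ to fill the strip. The horizontal sides cancel by periodicity, and the vertical sides give

$$\oint_{\partial\mathcal R}\rho_{t_0}(x)\,dx=\mathrm iY\kappa_{t_0}w^*_{t_0}\ne0. \tag{8}$$

We will reproduce this contour integral with a test function on the real line that has only high frequencies.

Let $\nu=1/A$. The map $x\mapsto e^{\mathrm i\nu x}$ sends $\mathcal R$ injectively onto an annular sector $\mathcal R'$. This sector is disjoint from the disc $\mathcal B=\{|\zeta|\le e^{-\nu Y}\}$, and $\mathcal R'\cup\mathcal B$ has connected complement.

By Runge's theorem, there is a polynomial $p_0$ such that $p_0(e^{\mathrm i\nu x})\varphi(x)$ is as close to one on $\mathcal R$ as we wish. By (8), after shrinking $U_0$,

$$I(t):=\oint_{\partial\mathcal R}\rho_t(x)\,p_0(e^{\mathrm i\nu x})\,\varphi(x)\,dx$$

is bounded away from zero on $U_0$. Runge's theorem also gives a polynomial $p$ with $p(0)=0$, with $|p|\le0.1$ on $\mathcal B$, and with $|p-1|\le0.1$ on $\mathcal R'$. Define

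$$P_l:=\sum_{j=l}^{2l}\binom{2l}jp^j(1-p)^{2l-j},\qquad k_l(x):=(p_0P_l)(e^{\mathrm i\nu x}).$$

Then $|P_l|\le0.44^l$ on $\mathcal B$ and $|P_l-1|\le0.44^l$ on $\mathcal R'$. By Cauchy's theorem, uniformly on $U_0$,

$$\int_{\mathbb R}\rho_tk_l\varphi=\oint_{\partial\mathcal R}\rho_tk_l\varphi+\int_{\mathbb R+\mathrm iY}\rho_tk_l\varphi\ \longrightarrow\ I(t)\qquad\text{as }l\to\infty .$$

Since $p(0)=0$, the function $k_l$ is a linear combination of the exponentials $e^{\mathrm i\nu jx}$ with $l\le j\le C_1l$. The absolute values of its coefficients sum to at most $C^l$. The squared moduli of the Hermite coefficients of $e^{\mathrm i\xi x}$ form the Poisson distribution with mean $\xi^2$. By Chernoff's bound, deleting all Hermite degrees outside $[\nu^2l^2/2,\ 2C_1^2\nu^2l^2]$ changes $k_l$ by at most $C^le^{-cl^2}$ in $L^2(\varphi)$.

Take $l=\lceil\sqrt{2M}/\nu\rceil$, and let $B_m$ be the remaining Hermite coefficients. Then $|B_m|\le e^{C\sqrt M}$, and $\sum_mB_mb_m(t)\to I(t)$ uniformly on $U_0$. ∎

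**Proof of Lemma 6.** Let $\mathcal G$ be an isonormal Gaussian process on the Hilbert space containing $u$, independent of $(S,W)$. Put $Y_t=\alpha_tS+\mathcal G(\Gamma(t))$. By (4), the curves $\sqrt\gamma\,\Gamma(t)$ and $r(Y_t,\kappa_tW_t)\in L^2$ have the same inner products. So their Taylor coefficients at zero have the same norms.

Let $\Gamma_k=\Gamma^{(k)}(0)/k!$ and $s_k=\|\Gamma_k\|+C_0^k$, where $C_0^k$ bounds the $k$-th coefficients of $\alpha_t$, $\sigma_t^2$ and $\kappa_tW_t$ for $k\ge1$. The $j$-th coefficients of $Y_t$ and $\kappa_tW_t$ have $L^p$-norm at most $C\sqrt p\,s_j$.

Expand the $k$-th coefficient of $r(Y_t,\kappa_tW_t)$ by the chain rule. By Lemma 7 and Hölder's inequality, the terms with $l\ge2$ derivatives of $r$ have total $L^2$-norm at most

$$C^l\sqrt{l!}\sum_{j_1+\dots+j_l=k}s_{j_1}\cdots s_{j_l},$$

where all $j_i\ge1$. The terms with $l=1$ consist of $r_0'\,\mathcal G(\Gamma_k)$ and terms of norm at most $CC_0^k$.

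The variable $r_0'$ depends on $\mathcal G$ only through $\mathcal G(u(0))$. So (3) gives

$$\|r_0'\,\mathcal G(\Gamma_k)\|_{L^2}\le\sqrt{\gamma\bar m}\,\|\Gamma_k\|+|\langle\Gamma_k,u(0)\rangle| .$$

Expanding $\|\Gamma(t)\|^2=\sigma_t^2$ gives $2\sigma_0|\langle\Gamma_k,u(0)\rangle|\le C_0^k+\sum_{0<j<k}s_js_{k-j}$. Since $\bar m<1$, we can absorb the term in $\|\Gamma_k\|$ and obtain

$$s_k\le CC_0^k+\sum_{l\ge2}C^l\sqrt{l!}\sum_{j_1+\dots+j_l=k}s_{j_1}\cdots s_{j_l}.$$

Now $l!\,j_1!\cdots j_l!\le k!$. By induction, $s_k/\sqrt{k!}$ is at most the $k$-th coefficient of the power series $y(x)$ with $y(0)=0$ that solves

$$y=\frac{CC_0x}{1-C_0x}+\frac{C^2y^2}{1-Cy}.$$

By the implicit function theorem, $y$ is analytic at zero. Hence $s_k\le C^k\sqrt{k!}$, which is the claim. ∎
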